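# Counting Memory in Multi-Objective MDPs: A Sharp Threshold for Uncomputability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delgrange, Katoen, Quatmann and Randour approximate Pareto fronts of Markov decision processes (MDPs) under pure strategies with a given finite memory structure. They propose a counter as a cheap choice of structure. We show that, in their memory model, no algorithm can tell how long this counter has to be. For two reachability objectives with non-absorbing goal sets, the front obtained over all counter lengths cannot be approximated within $1/100$. Even when counters approach a point that three unrestricted memory states achieve exactly, the length they need has no computable bound. More generally, consider $\ell$ such objectives and a counter of arbitrary length with $b$ additional bits. The best sum of reachability probabilities is computable if $\ell\le b+1$. If $\ell\ge b+2$, it cannot be approximated within a positive constant depending on $\ell$ and $b$. The inapproximability also holds with randomization, and for Markov strategies with two goal sets.

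## 1 Introduction

*Multi-objective MDPs.* A controller for a Markov decision process (MDP) often has several tasks, such as visiting goal sets $G_1,\dots,G_\ell$, each with high probability. The Pareto front describes the best trade-offs between them. Under general strategies it is well understood: it suffices to randomize and to remember which goal sets have been visited [6,16].

*Counting memory.* Delgrange, Katoen, Quatmann and Randour [4] study pure strategies with bounded memory. They take the product of the MDP with a memory structure and search it by mixed integer linear programming. A structure with $K$ states and unrestricted updates has $K^2$ transitions. To obtain smaller programs and simpler strategies, they suggest sparse *memory patterns* [4, Sect. 5]. Their example is a counter, which in each step keeps its value or increases it by one. They note that a sparse pattern may lose achievable points.

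*Problem statement.* For each fixed counter length $K$, the method of [4] approximates the front, and these fronts improve as $K$ grows. We ask whether the method can be given a stopping rule. Can one compute a $K$ beyond which the front improves by at most $\varepsilon$? If a counter can replace a small unrestricted memory up to a small error, how long must it be? Do a few additional bits help?

*Contributions.* There is no stopping rule, even for two reachability objectives with non-absorbing goal sets and $\varepsilon=1/100$. We construct MDPs in which the point $\langle 8/9,8/9\rangle$ is Pareto optimal and is achieved by a pure strategy with three memory states. On these MDPs:

- It is undecidable whether counters come arbitrarily close to this point or miss it by at least $1/100$.
- Deciding whether they come arbitrarily close is $\Pi^0_2$-complete.
- When they do, the counter length needed for precision $1/100$ has no computable bound in the size of the MDP.
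- For one fixed MDP, it is undecidable whether a given point is achievable with some counter length.

We also determine how many additional bits remove the obstacle. With $\ell$ objectives, the same phenomena occur, with other constants, for a counter with up to $\ell-2$ freely updatable bits (Theorem 2). With $\ell-1$ bits, a counter of length two optimizes every non-negatively weighted sum of the objectives (Theorem 1). Finally, the best probability of visiting two given sets under *Markov* strategies, which see only the state and the time, is inapproximable (Corollary 2).

The MDPs are fully observable, so the main task is to make a strategy behave as if it were blind. Runs that have visited different goal sets must be kept apart, since the memory cannot separate them once they meet. In our construction, they stay apart only if they increase the counter together and announce matching letters. One run can then simulate an automaton only on a word that is fixed by other, independent runs.

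*Related work.* The closest work is [4]. It proves NP-completeness of pure stationary achievability and shows that the memory needed to achieve a point exactly can depend on the point; see also [12]. These examples concern exact achievability, whereas our lower bounds apply at constant precision. A similar memory product is used for partially observable MDPs in [8].

Markov strategies reproduce the state distributions of arbitrary strategies [5], so they suffice for absorbing goal sets. The power of step counters with additional memory has been studied in countable MDPs [9,13]. Undecidability under Markov strategies is known for specifications on the sequence of state distributions [10]. We need only two reachability probabilities. Optimizing one Markov strategy for several models over a finite horizon is NP-hard [19]. For two environments and general strategies, reachability can be approximated [17].

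Inapproximability is classical for probabilistic automata and partially observable MDPs [3,11], and is also known for ratios of weighted automata [2]. Cut-point isolation was placed in the arithmetical hierarchy in [1]. Sect. 5 adapts Freivalds' equality test [7] and its use by Condon and Lipton [3], as presented in [18]. Repeating a word until a verdict is reached is also their idea. Our contribution is the exact simulation of such automata by counting strategies in a fully observable MDP (Sect. 4).

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$, and let $\vec 1$ be the all-ones vector. Vectors are compared entry-wise. For a random variable $Z$ and an event $D$, we write $\mathbb E[Z;D]$ for the expectation of $Z$ times the indicator of $D$.

### 2.1 MDPs, Objectives, and Memory Structures

An MDP $\mathcal M=\langle S,\mathit{Act},\mathbf P,s_I\rangle$ has finitely many states and actions, rational transition probabilities, and an enabled action in every state. It comes with goal sets $G_1,\dots,G_\ell\subseteq S$, which need not be absorbing.

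A general strategy $\sigma$ maps finite paths to distributions over enabled actions. Let $\vec p(\sigma)$ be the vector of the probabilities $\Pr_\sigma(\lozenge G_j)$ of visiting the goal sets. The strategy *achieves* $\vec p$ if $\vec p(\sigma)\ge\vec p$. The maximal achievable points form the *general Pareto front*.

**Definition 1 (Memory structure [4]).** A *memory structure* $\mathcal N$ consists of a set of memory states, an initial memory state, and a non-empty set $\delta(m)$ of permitted successors for each memory state $m$. It is *complete* if every successor is permitted.

An *$\mathcal N$-strategy* assigns to each *node* $(s,m)$ a distribution over pairs $(\alpha,m')$, where $\alpha$ is enabled in $s$ and $m'\in\delta(m)$. It is *pure* if these distributions are Dirac.

At node $(s,m)$, a run first draws $(\alpha,m')$. We call $(s,\alpha,m')$ a *move*. The run then draws $s'$ from $\mathbf P(s,\alpha,\cdot)$ and continues at $(s',m')$. Thus, as in [4], the new memory state is chosen before the successor state is seen. The proof of Theorem 2 uses this convention.

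**Definition 2 (Counting memory).** Let $b\ge0$ and $K\in\{1,2,\dots,\infty\}$. The structure $\mathcal C^b_K$ has memory states $(k,i)$, with an integer *level* $1\le k\le K$ and a *lane* $i\in[2^b]$. It starts in $(1,1)$. An update keeps the level or increases it by one, and may choose any lane.

The structure $\mathcal C^0_K$ is the counting pattern of [4]. Let $\mathit{Ach}^b(\mathcal M)$ be the set of points achieved by a pure $\mathcal C^b_K$-strategy for some finite $K$. A point is *approachable* if it lies in the topological closure of this set. The *counting value* is
$$\mathrm{val}^b(\mathcal M)=\sup\{\vec1\cdot\vec p\mid \vec p\in \mathit{Ach}^b(\mathcal M)\}.$$

### 2.2 Weighted Automata

A *series* is a function $\Sigma^*\to\mathbb Q_{\ge0}$ computed by a finite automaton with non-negative rational weights. Weights are multiplied along a path and summed over paths. Indicators of regular languages are series, and series are effectively closed under pointwise sums and products.

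For series $f,g$ that are not both identically zero, and for $K\le\infty$, put
$$v_K=\sup\left\{\frac{f(w)}{f(w)+g(w)}\;\middle|\;|w|\le K,\ f(w)+g(w)>0\right\},$$
where $\sup\emptyset=0$.

We use the following normal form. Taking a disjoint union and adding an initial state $q_0$, we obtain a state set $Q$, matrices $M_a$ and vectors $\vec f,\vec g$ with
$$f(a_1\cdots a_n)=(M_{a_1}\cdots M_{a_n}\vec f\,)(q_0),$$
and likewise for $g$. We scale all matrices by a common factor so that their row sums are at most $1/4$. We scale both vectors by a common factor so that $\vec f+\vec g\le\frac14\vec1$. Finally, we add to $\Sigma$ a neutral letter $\circ$ with $M_\circ=\frac14 I$. None of this changes any $v_K$.

## 3 Approximating the Pareto Front

We consider the Pareto approximation problem of [4] with the counter length left open.

> **Counting Pareto Approximation Problem** ($\mathtt{CP}^{\approx}_{b,\ell}$)
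>
> **Input:** MDP $\mathcal M$ with $\ell$ goal sets, rational precision $\varepsilon>0$
>
> **Output:** A finite set $L\subseteq\mathit{Ach}^b(\mathcal M)$ of rational points such that every $\vec p\in\mathit{Ach}^b(\mathcal M)$ satisfies $\vec p-\varepsilon\vec1\le\vec p\,'$ for some $\vec p\,'\in L$

A stopping rule for $K$ would solve this problem, because the pure $\mathcal C^b_K$-strategies for a given $K$ can be enumerated and evaluated. We first record a consequence of the standard goal-memory construction [6,16].

**Theorem 1.** *Let $\ell\le b+1$. For every MDP with $\ell$ goal sets and every $\vec w\ge0$, some pure $\mathcal C^b_2$-strategy maximizes $\vec w\cdot\vec p(\sigma)$ among all general strategies. The counting value is computable in time polynomial in $2^\ell$ and the size of the MDP.*

*Proof.* Extend each state $s$ by the set $D\subseteq[\ell]$ of goals visited earlier. At $(s,D)$, pay reward $w_j$ for each $j\notin D$ with $s\in G_j$. The expected total reward is $\vec w\cdot\vec p(\sigma)$. In this finite MDP, a pure stationary strategy is optimal and the optimum is computable by linear programming [15, Sect. 7.2]. The set $D$ only grows, and its update depends only on $(s,D)$. Store in the level whether $1\in D$, and store the rest of $D$ in the lane. ∎

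One more objective changes the picture.

**Theorem 2.** *Let $b\ge0$ and $\ell\ge b+2$, and put*
$$\varepsilon_0=\frac{3}{25\,\ell^2(\ell+1)\,8^b}.$$
*There is a point $\vec p^{\,*}\in\mathbb Q^\ell$ for which the statements below hold. Call an MDP* admissible *if $\vec p^{\,*}$ lies on its general Pareto front and is achieved by a pure strategy with a complete memory structure of size $3\cdot2^b$.*

1. *No algorithm separates the admissible MDPs in which $\vec p^{\,*}$ is approachable from those in which no $\mathcal C^b_\infty$-strategy, pure or randomized, achieves $\vec p^{\,*}-\varepsilon_0\vec1$. Neither can $\mathrm{val}^b$ be computed within additive error $\varepsilon_0$.*
2. *Deciding whether $\vec p^{\,*}$ is approachable is $\Pi^0_2$-complete. Hardness holds for admissible MDPs.*
3. *Among admissible MDPs in which $\vec p^{\,*}$ is approachable, the least $K$ for which a pure $\mathcal C^b_K$-strategy achieves $\vec p^{\,*}-\varepsilon_0\vec1$ has no computable bound in the size of the MDP.*
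4. *For every computable $\psi:\mathbb N\to\mathbb N$, there is an admissible MDP in which $\vec p^{\,*}$ is approachable but, for every $N\in\mathbb N$, no $\mathcal C^b_K$-strategy with $K\le\psi(N)$ achieves $\vec p^{\,*}-2^{-N}\varepsilon_0\vec1$.*
5. *There is an admissible MDP $\mathcal M$ for which $\mathrm{val}^b(\mathcal M)$ is an uncomputable real and membership of rational points in $\mathit{Ach}^b(\mathcal M)$ is undecidable.*

*For $\ell=2$ and $b=0$, we have $\varepsilon_0=1/100$ and $\vec p^{\,*}=\langle8/9,8/9\rangle$.*

The proof occupies Sects. 4 and 5.

**Corollary 1.** *For $\ell\ge b+2$, no algorithm solves $\mathtt{CP}^{\approx}_{b,\ell}$, even at the fixed precision $\varepsilon_0$.*

*Proof.* If $\vec p^{\,*}$ is approachable, the finite set $L$ contains a point that is at least $\vec p^{\,*}-\varepsilon_0\vec1$. In the other case of Theorem 2(1), it contains no such point. ∎

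## 4 Encoding Automata in MDPs

Fix $\ell\ge b+2$ and series $f,g$ in normal form. We build an MDP whose counting value is an affine function of $v_\infty$. The construction uses the constants
$$J=2^b,\qquad\gamma=\frac2{\ell(\ell+1)},\qquad\beta=\frac{3\gamma}8,\qquad\kappa=\frac{\beta}{2J^2},\qquad\lambda=\frac{\kappa}{3J}.$$
They satisfy $\kappa\le\beta\le\gamma\le1$ and $\ell\varepsilon_0=\frac{24}{25}\lambda$.

### 4.1 The Construction

Since $3J<2^\ell$, we can fix distinct non-empty sets $A_1,\dots,A_{3J}\subseteq[\ell]$ with $|A_1|=1$. We call $c\in[3J]$ a *color*. The set $A_c$ lists the goals that a run of color $c$ still needs. Colors $1,\dots,2J$ are *walkers*, and the remaining $J$ colors are *blockers*. Put $\theta_c=2/(|A_c|+1)$.

Let $\Gamma=\Sigma\uplus\{\#\}$. The elements of $H=\{+,-\}^\Gamma$ are called *hubs*. For $a\in\Gamma$, the sets
$$H_a^+=\{h\in H\mid h(a)=+\},\qquad H_a^-=H\setminus H_a^+$$
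are *halves*. A *face* is a half or $H$ itself. Two faces are disjoint only if they are complementary halves.

The MDP $\mathcal M_{f,g}$ has the following states:

- the initial state $s_I$, and an entry state $e_c$ for each color;
- the hubs $H$ and the *automaton states* $Q\times\Gamma$;
- two states $\mathit{acc}$ and $\mathit{rej}$;
- an absorbing state $\bot$, and an absorbing state $t_c$ for each color.

Its goal sets are
$$G_j=\{e_c\mid j\notin A_c\}\cup\{t_c\mid j\in A_c\}.$$

The only action at $s_I$ leads to a uniformly random entry state. The table lists all actions at entry states, hubs and automaton states. Each has a face. The probability not assigned in the last column, which is always at least $3/4$, is spread uniformly over that face.

| State | Action | Face | Other successors |
|---|---|---|---|
| $e_c$, $c$ an odd walker | enter | $H_\circ^+$ | none |
| $e_c$, $c$ an even walker | enter | $H_\circ^-$ | none |
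| $e_c$, $c$ a blocker | enter | $H$ | none |
| hub | $(a,-)$ for $a\in\Gamma$ | $H_a^-$ | none |
| hub | $(a,+)$ for $a\in\Sigma$ | $H_a^+$ | none |
| hub | $(\#,+)$ | $H_\#^+$ | $(q_0,\#)$ with probability $1/4$ |
| hub | leave | $H$ | $\mathit{acc}$ with probability $1/4$ |
| $(q,a')$ | $(a,+)$ for $a\in\Sigma\setminus\{a'\}$ | $H_a^+$ | $(q',a)$ with probability $M_a(q,q')$ |
| $(q,a')$, $a'\ne\#$ | $(\#,+)$ | $H_\#^+$ | $\mathit{acc}$ and $\mathit{rej}$ with probabilities $\vec f(q)$ and $\vec g(q)$ |

The actions at $\mathit{acc}$ and $\mathit{rej}$ are the colors. Action $d$ leads to $t_d$ with probability $\theta_d$ from $\mathit{acc}$, and with probability $(1-\kappa)\theta_d$ from $\mathit{rej}$. Otherwise it leads to $\bot$.

Define $\vec p^{\,*}$ by
$$p^*_j=\frac1{3J}\Big(|\{c\mid j\notin A_c\}|+\sum_{c:\,j\in A_c}\theta_c\Big).$$
This point does not depend on $f$ or $g$.

*Example 1.* For $\ell=2$ and $b=0$, take $A_1=\{1\}$, $A_2=\{2\}$ and $A_3=\{1,2\}$. Then $\vec p^{\,*}=\langle8/9,8/9\rangle$, $\kappa=1/16$ and $\lambda=1/48$.

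In the intended behavior, the blocker occupies all hubs on level 1, so both walkers go to level 2. They climb the levels together and stay apart by playing $(a,+)$ and $(a,-)$ for a common letter $a$. Playing leave would mix them. Hence the first walker has to get out through the automaton, after which the second may leave.

We measure a strategy by what each color loses. Put $u(c,d)=\theta_d|A_c\cap A_d|$. The *regret* $Z_c$ of a run, evaluated for color $c$, is
$$Z_c=\begin{cases}u(c,c)-u(c,d)&\text{if the run plays $d$ at }\mathit{acc},\\ u(c,c)-(1-\kappa)u(c,d)&\text{if it plays $d$ at }\mathit{rej},\\ u(c,c)&\text{if it reaches neither state.}\end{cases}$$

**Lemma 1.** *The regrets satisfy $0\le Z_c\le 2$. We have $Z_c\ge\gamma$ unless the run plays $c$, and $Z_c\ge\kappa$ unless it plays $c$ at $\mathit{acc}$. Every strategy satisfies*
$$\vec1\cdot\vec p(\sigma)=\vec1\cdot\vec p^{\,*}-\frac1{3J}\sum_c\mathbb E_\sigma[Z_c\mid\lozenge e_c].\tag{1}$$
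*Moreover, $\mathcal M_{f,g}$ is admissible.*

*Proof.* Let $n=|A_c|$, so that $u(c,c)=2n/(n+1)\in[1,2]$. Let $d\ne c$ and $i=|A_c\cap A_d|$.

- If $i<n$, then $u(c,d)\le 2i/(i+1)\le2(n-1)/n$.
- If $i=n$, then $n+1\le|A_d|\le\ell$ and $u(c,d)\le2n/(n+2)$.

In both cases $u(c,c)-u(c,d)\ge\gamma$. The bounds on $Z_c$ follow.

A run through $e_c$ visits $\ell-|A_c|$ goal sets there, and $|A_c\cap A_d|$ more if it reaches $t_d$. Taking expectations gives (1).

With a complete structure of size $3J$, a strategy can store the color at the entry state, play leave until it reaches $\mathit{acc}$, and then play that color. This achieves $\vec p^{\,*}$, which is Pareto optimal by (1). ∎

### 4.2 A Good Counting Strategy

From here on, "walker $c$" also refers to a run through $e_c$, and likewise for blockers.

**Lemma 2.** *We have $\mathrm{val}^b(\mathcal M_{f,g})\ge\vec1\cdot\vec p^{\,*}-\lambda(1-v_\infty)$. If $v_\infty=1$, then $\vec p^{\,*}$ is approachable.*

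*Proof.* Fix $N\ge1$ and a word $w$ with $f(w)+g(w)>0$. Deleting and inserting neutral letters does not change the ratio of $w$. We may therefore assume that $w$ is non-empty and that its adjacent letters differ.

The strategy keeps its memory at $s_I$. For $i\in[J]$, blocker $2J+i$ enters with memory $(1,i)$ and keeps it. It plays leave until it reaches $\mathit{acc}$ and then plays its color. Its regret is zero almost surely.

Walkers $2i-1$ and $2i$ enter with memory $(2,i)$ and then go up one level per step. Time is divided into phases.

- In phase 1, walkers 1 and 2 stay in lane 1. They play $(a,+)$ and $(a,-)$, respectively, for the successive letters $a$ of $\#(w\#)^N$.
- For $c=2,\dots,2J$, phase $c$ lasts $N$ steps. In each of them, walker $c$ plays leave and chooses lane 1.
- Until its phase begins, a walker $c\ge3$ stays in its original lane and half by playing $(\circ,+)$ or $(\circ,-)$.
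- A walker that reaches $\mathit{acc}$ or $\mathit{rej}$ during its phase plays its color.

We prescribe nothing for a walker that has reached neither state by the end of its phase. All prescribed actions are enabled. Prescriptions for different colors concern disjoint sets of nodes, because colors on the same level use different lanes or complementary halves, only walker 1 uses automaton states, and the phases do not overlap. So they extend to a pure $\mathcal C^b_K$-strategy with finite $K$.

Suppose that walker 1 is at a hub just before a factor $\#w\#$. At the end of this factor it reaches $\mathit{acc}$ with probability $f(w)/4$ and $\mathit{rej}$ with probability $g(w)/4$. Until it has reached one of them, it is at a hub just before at least one of any two consecutive letters $\#$. Thus, as $N\to\infty$, it finishes within phase 1 with probability tending to 1. Since $u(1,1)=1$, its expected regret tends to
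$$\kappa\,\frac{g(w)}{f(w)+g(w)}.$$
Every other walker has expected regret at most $2(3/4)^N$. Equation (1) gives the first claim.

If $v_\infty=1$, we can make every color play itself at $\mathit{acc}$ with probability arbitrarily close to 1. Then $\vec p(\sigma)$ tends to $\vec p^{\,*}$. ∎

### 4.3 Conflicts Between Colors

For the converse, fix any $\mathcal C^b_K$-strategy $\sigma$, possibly randomized, with $K\le\infty$. It induces a Markov chain on nodes. We sample one run per color, *independently*. Let $Z$ denote the total regret of the runs under consideration, each evaluated for its own color.

If action $\alpha$ has face $F$ at $s$, the *tile* of the move $(s,\alpha,m)$ is the set of nodes $F\times\{m\}$. We call the tile a half if $F$ is one. Let $z_c(\mu)$ be the expectation of $Z_c$ for a run that starts with move $\mu$.

**Lemma 3.** *If $c\ne d$ and the tiles of $\mu$ and $\mu'$ intersect, then $z_c(\mu)+z_d(\mu')\ge\beta$.*

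*Proof.* No run plays both $c$ and $d$, so $Z_c+Z_d\ge\gamma$ on every single run. Hence the expectations of $Z_c$ and $Z_d$ from any one node sum to at least $\gamma$.

The pointwise minimum of the uniform distributions on two intersecting faces has mass at least $1/2$. The pointwise minimum of the successor distributions of $\mu$ and $\mu'$ therefore has mass at least $\frac34\cdot\frac12$. Since regrets are non-negative, the sum is at least $3\gamma/8=\beta$. ∎

**Lemma 4.** *Consider independent runs of distinct colors, starting with given moves $\mu_d$ whose tiles partition $H\times U$ for a set $U$ of memory states. Suppose that the tile of $\mu_c$ is a half. Let $D_c$ be the event that run $c$ later makes a move with a different tile inside $H\times U$. Then $\mathbb E[Z;D_c]\ge\beta\Pr(D_c)$.*

*Proof.* Condition on run $c$ up to its first such move $\mu$. Every tile has at least $|H|/2$ nodes, so the tile of $\mu$ is not contained in that of $\mu_c$. It thus meets the tile of some $\mu_d$ with $d\ne c$. The conditioning does not affect run $d$. By the Markov property and Lemma 3, the conditional expectation of $Z$ is at least $z_c(\mu)+z_d(\mu_d)\ge\beta$. ∎

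### 4.4 Walkers on a Common Level

The next lemma shows that observing the automaton state does not help.

**Lemma 5.** *Suppose that the $2J$ walkers start with given enter moves whose tiles lie on one level $k_1$. Then their total regret satisfies $\mathbb E[Z]\ge\kappa(1-v_K)$.*

*Proof.* For $k\ge k_1$, *round $k$* of a run consists of its moves that have a tile on level $k$. The non-empty rounds of a run are consecutive and begin with round $k_1$. If the run has a last non-empty round, then either this round is infinite or its final move leads to $\mathit{acc}$ or $\mathit{rej}$.

A walker is *steady* in round $k$ if this round is non-empty and all its moves have the same tile, which is a half. Round $k$ is *orderly* if all walkers are steady in it and their tiles are pairwise disjoint. In that case each lane is split into complementary halves, so exactly $J$ walkers use a face of the form $H_a^+$.

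Let $T$ be the first round that is not orderly or is the last non-empty round of some walker. Put $T=\infty$ if there is none. We use three events.

- $B$: $T$ is finite and round $T$ is not orderly.
- $X$: $T$ is finite, round $T$ is orderly, and a move in it takes some walker to $\mathit{acc}$ or $\mathit{rej}$. The least such walker is the *finisher*.
- $X^+$: the event $X$ occurs and the finisher reaches $\mathit{acc}$.

Outside $B\cup X^+$, some walker never reaches $\mathit{acc}$. By Lemma 1,
$$Z\ge\kappa\quad\text{outside }B\cup X^+.\tag{2}$$

*The cost of $B$.* We claim that
$$\mathbb E[Z;B]\ge\frac{\beta}{2J}\Pr(B)=J\kappa\Pr(B).\tag{3}$$
Condition on prefixes of all walkers that end with their first moves in round $k$ and for which $T\ge k$. The continuations are independent.

If two of these first tiles intersect, round $k$ is certainly not orderly, and Lemma 3 gives $\mathbb E[Z]\ge\beta$.

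Otherwise we have $2J$ disjoint tiles in $J$ lanes, so they are halves that partition the hub nodes of level $k$. Apply Lemma 4 to this level. The round fails to be orderly exactly on $\bigcup_cD_c$, and
$$\mathbb E\Big[Z;\bigcup_cD_c\Big]\ge\max_c\mathbb E[Z;D_c]\ge\beta\max_c\Pr(D_c)\ge\frac\beta{2J}\Pr\Big(\bigcup_cD_c\Big).$$
Summing over the prefixes and over $k$ proves (3).

*The probability of $X^+$.* We claim that
$$\Pr(X^+)\le v_K\big(\Pr(X)+J\Pr(B)\big).\tag{4}$$
Fix a walker $c$ and a round $k\ge k_1$. Say that $c$ *starts at $k$* if $T>k$ and its first move in round $k+1$ is made from $(q_0,\#)$.

Let $w=a_1\cdots a_n\in\Sigma^*$ and put $a_{n+1}=\#$. Say that the other walkers *dictate $w$ after $k$* if the following hold.

- For $1\le i\le n+1$, they are steady in round $k+i$ and have pairwise disjoint tiles. The one half on this level that they leave uncovered, called the *gap*, has face $H^+_{a_i}$.
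- No move in round $k+n+1$ takes a walker smaller than $c$ to $\mathit{acc}$ or $\mathit{rej}$.

This event depends only on the other walkers. At most one word is dictated, and its length is at most $K$.

Condition on the entire runs of the other walkers, and on run $c$ up to its first move in round $k+1$. Suppose that $c$ starts at $k$ and that $w$ is dictated. By independence, run $c$ still continues according to $\sigma$.

Number the moves of $c$ from its first move in round $k+1$. Move $i$ *obeys* if its tile is the gap of round $k+i$. Follow $c$ until it leaves the automaton states or makes a move that does not obey. Let $x^+$, $x^-$ and $y$ be the conditional probabilities that this process ends in $\mathit{acc}$, in $\mathit{rej}$, and with a disobeying move, respectively.

An obeying move $i$ uses action $(a_i,+)$. Modify the process so that, in place of a disobeying move, it reads the rest of $w$ with the substochastic matrices $M_a$ and then applies $\vec f$ and $\vec g$. The modified process reaches $\mathit{acc}$ with probability $f(w)$ and $\mathit{rej}$ with probability $g(w)$. It agrees with the original unless $c$ disobeys. Therefore
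$$x^+\le f(w)\le v_K\big(f(w)+g(w)\big)\le v_K(x^++x^-+y).$$

Let $X^+_{c,k}$, $X^-_{c,k}$ and $Y_{c,k}$ be the events that $c$ starts at $k$, some word is dictated, and the process ends in the respective way. Averaging gives
$$\Pr(X^+_{c,k})\le v_K\big(\Pr(X^+_{c,k})+\Pr(X^-_{c,k})+\Pr(Y_{c,k})\big).$$
Inequality (4) follows by summing over $c$ and $k$ and using three facts.

(i) *The events $X^+_{c,k}$ cover $X^+$.* The finisher $c$ does not reach $\mathit{acc}$ by leave, whose face is not a half. So its last move from a hub, say in round $k$, plays $(\#,+)$ and leads to $(q_0,\#)$. It then plays $(a_1,+),\dots,(a_n,+),(\#,+)$ from automaton states. No action at $(q,a)$ has face $H_a^+$, so consecutive moves in this sequence have different faces. All rounds up to $T$ are orderly, so each of these later moves opens a new round, and $T=k+n+1$. Hence $c$ starts at $k$, the others dictate $a_1\cdots a_n$, and $c$ obeys throughout.

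(ii) *The events $X^\pm_{c,k}$ are pairwise disjoint subsets of $X$.* On such an event, $c$ makes exactly one move in each of the rounds $k+1,\dots,k+n+1$ and fills the gap. These rounds are orderly, $T=k+n+1$, and $c$ is the finisher. The number $k$ is determined as the round of its last move from a hub.

(iii) *Each $Y_{c,k}$ is contained in $B$, and every outcome lies in at most $J$ of these events.* Suppose that move $i$ is the first to disobey. If it belongs to round $k+i$, its tile differs from the gap, so this round is not orderly and $T=k+i$. Otherwise $i\ge2$ and the move belongs to round $k+i-1$. Its face differs from that of move $i-1$, so $c$ is not steady and $T=k+i-1$. In both cases $B$ occurs.

In both cases, moreover, $T>k$ and the first move of $c$ in round $T$ is made from an automaton state. The number $k$ is the round of its last earlier move from a hub, so each $c$ contributes at most one $k$. The face of $c$ in the orderly round $T-1$ has the form $H_a^+$, which holds for only $J$ walkers.

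*Combining the bounds.* By (2) and (3),
$$\mathbb E[Z]\ge\kappa\big(1+(J-1)\Pr(B)-\Pr(X^+)\big).$$
Since $\Pr(X)\le1-\Pr(B)$, inequality (4) yields
$$\mathbb E[Z]\ge\kappa(1-v_K)\big(1+(J-1)\Pr(B)\big)\ge\kappa(1-v_K).\qquad∎$$

### 4.5 Extension to Arbitrary First Moves

It remains to show that the walkers gain nothing by entering different levels. This is the purpose of the blockers.

**Theorem 3.** *For every $K\le\infty$, every pure or randomized $\mathcal C^b_K$-strategy $\sigma$ for $\mathcal M_{f,g}$ satisfies*
$$\vec1\cdot\vec p(\sigma)\le\vec1\cdot\vec p^{\,*}-\lambda(1-v_K).$$
*Consequently, $\mathrm{val}^b(\mathcal M_{f,g})=\vec1\cdot\vec p^{\,*}-\lambda(1-v_\infty)$.*

*Proof.* Condition on the memory state chosen at $s_I$, and let $k_0$ be its level. Sample independent runs from the $3J$ entry states with this memory, and condition on their first moves. By (1), it suffices to prove $\mathbb E[Z]\ge\kappa(1-v_K)$ under each such conditioning.

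If two first tiles intersect, Lemma 3 gives $\mathbb E[Z]\ge\beta\ge\kappa$. So suppose that they are disjoint. They lie on levels $k_0$ and $k_0+1$, and their total size is
$$2J\cdot|H|/2+J|H|=2J|H|.$$
They therefore partition the hub nodes of both levels.

If all walkers enter level $k_0+1$, Lemma 5 applies.

Otherwise, some lane on level $k_0$ is split between two walkers. One of them, say $c$, has face $H_\circ^-$. Moves with this face always lead to hubs. So either $c$ repeats its first tile forever, and $Z_c\ge\gamma$, or it makes a move with a different tile on level $k_0$ or $k_0+1$. The second case is the event $D_c$ of Lemma 4, applied to both levels. Together the two cases give $\mathbb E[Z]\ge\beta\ge\kappa$.

The formula for the value follows from $v_K\le v_\infty$ and Lemma 2. ∎

## 5 Undecidability

We now choose $f$ and $g$. A *counter machine* has a finite control and $r$ counters. Each transition may test counters for zero and changes each counter by at most one. The input $n\in\mathbb N$ is placed in the first counter. These machines simulate Turing machines [14].

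### 5.1 Checking Computations

Encode counter contents by words $C=\mathtt c_1^{n_1}\cdots\mathtt c_r^{n_r}$. A *transcript* is a word $C_0\tau_1C_1\cdots\tau_tC_t$, followed by an end marker, such that:

- $\tau_1,\dots,\tau_t$ is a path of transitions from the initial to the halting control state;
- each $C_{i-1}$ passes the tests of $\tau_i$;
- $C_0=\mathtt c_1^n$ for some $n$, called the *input* of the transcript.

Transcripts form a regular language. A transcript is *valid* if all its counter updates are correct. Each update is an equation $x=y$, where $x$ is a block length plus a constant and $y$ is a later block length.

Following [3,7], we test such an equation with the ratio
$$\phi(x-y)=\frac{2\cdot4^{x+y}}{16^x+16^y}=\frac2{4^{x-y}+4^{y-x}}.$$
It satisfies $\phi(0)=1$ and $\phi(d)\le2^{-|d|}$ for all integers $d$.

Let $\mathit{num}$ be the product of the numerators $2\cdot4^{x+y}$ over all equations in a sequence of transcripts. Let $\mathit{den}$ be the product of the denominators $16^x+16^y$. Set both to zero on other words.

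Both functions are series. To see this, group the equations by the counter and by the parity of the step. Within a group, the equations concern disjoint factors of the word. An automaton computes the numerators by multiplying weights letter by letter. For the denominators, it chooses one of the two summands at the start of each factor. It guesses whether a further factor follows, and wrong guesses receive weight zero. The pointwise product over the groups and the regular format check give the claim.

In the same way, two further groups can test the equations $n_{i+1}=n_i+1$ between the inputs of consecutive transcripts.

**Lemma 6.** *From a counter machine one can compute series $f,g$ with the following properties.*

1. *If the machine halts on every input, then $v_\infty=1$.*
2. *Let $N\in\mathbb N$ and $K\le\infty$. If no input $n\ge N$ has a halting computation with at most $K$ steps, then $1-v_K\ge\frac{128}{129}2^{-N}$.*

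*Proof.* Include the equations between inputs in $\mathit{num}$ and $\mathit{den}$. On a sequence of $h\ge0$ transcripts, put $f=2^{h-7}\mathit{num}$ and $g=\mathit{den}$. Both vanish on other words.

If the machine always halts, the valid transcripts for inputs $0,\dots,h-1$ give $f/g=2^{h-7}$. This is unbounded, which proves the first claim.

For the second, take a sequence of total length at most $K$, with inputs $n_1,\dots,n_h$. Suppose that $h'$ of its transcripts are valid. Their inputs are below $N$. Each invalid transcript contributes a factor of at most $1/2$, so
$$f/g\le2^{h'-7-\Delta},\qquad\text{where }\Delta=\sum_{i<h}|n_i+1-n_{i+1}|.$$
If $h'\ge1$, let $i_1$ and $i_2$ be the first and last valid positions. Telescoping gives
$$\Delta\ge(i_2-i_1)+n_{i_1}-n_{i_2}\ge(h'-1)-(N-1)=h'-N.$$
The bound $\Delta\ge h'-N$ also holds for $h'=0$. Thus $f/g\le2^{N-7}$, and
$$1-v_K\ge\frac{1}{1+2^{N-7}}\ge\frac{128}{129}\,2^{-N}.\qquad∎$$

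### 5.2 Proof of Theorem 2

Given a machine, take $f,g$ from Lemma 6 and form the admissible MDP $\mathcal M_{f,g}$. If the machine halts on every input, then $\vec p^{\,*}$ is approachable by Lemma 2. If no input $n\ge N$ halts within $K$ steps, Theorem 3 shows that every $\mathcal C^b_K$-strategy satisfies
$$\vec1\cdot\vec p^{\,*}-\vec1\cdot\vec p(\sigma)\ \ge\ \tfrac{128}{129}\,2^{-N}\lambda\ >\ 2^{-N}\ell\varepsilon_0.\tag{5}$$
In particular, no such strategy achieves $\vec p^{\,*}-2^{-N}\varepsilon_0\vec1$.

*Item 1.* Use a machine that ignores its input and simulates a given Turing machine. If the latter halts, $\vec p^{\,*}$ is approachable. Otherwise (5) applies with $N=0$ and $K=\infty$. The counting values in the two cases differ by more than $\ell\varepsilon_0\ge2\varepsilon_0$.

*Item 2.* Approachability says that, for every rational $\varepsilon>0$, some pure strategy with finite $K$ achieves $\vec p^{\,*}-\varepsilon\vec1$. This is a $\Pi_2^0$ statement.

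For hardness, recall that deciding whether a computably enumerable set $W\subseteq\mathbb N$ is infinite is $\Pi^0_2$-complete. Use a machine that halts on $n$ exactly if $W$ has an element of size at least $n$. If $W$ is infinite, it halts on every input. If $W$ is finite, (5) applies for some $N$ with $K=\infty$.

*Item 3.* Given a computable bound, we could enumerate and evaluate all pure strategies up to that counter length. This would separate the two cases of item 1.

*Item 4.* Use a machine that halts on every input $n$, but only after more than $\max_{i\le n}\psi(i)$ steps. Then (5) applies whenever $K\le\psi(N)$.

*Item 5.* Let $W\subseteq\{1,2,\dots\}$ be computably enumerable and undecidable, and put $\xi=\sum_{n\in W}2^{-n}$. This real is uncomputable, but the dyadic rationals below it can be enumerated. Allow transitions to print bits, and take a machine whose halting computations print exactly the strings $d_1\cdots d_n$ with $0.d_1\cdots d_n<\xi$.

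For a transcript $w$, let $\mathit{out}(w)\in[0,1)$ be the binary fraction printed by its transitions. This is a series: an automaton multiplies by $1/2$ for each printed bit, up to and including a chosen bit 1. On single transcripts, put
$$f=(1+\mathit{out})\cdot\mathit{num},\qquad g=\mathit{den},$$
and let both vanish elsewhere.

Invalid transcripts have $f/g\le1$. Over valid transcripts, the supremum of $f/g$ is $1+\xi$. Hence $v_\infty=(1+\xi)/(2+\xi)$, and the counting value is uncomputable by Theorem 3.

If membership in $\mathit{Ach}^b(\mathcal M_{f,g})$ were decidable, testing the grid $\{0,\frac1n,\dots,1\}^\ell$ would give this value within $\ell/n$ for every $n$. ∎

*Remark 1.* Both non-absorbing goal sets and non-trivial end components are needed for the inapproximability of the value. If the goal sets are absorbing, every weighted sum is a total reward objective on the MDP itself, and a pure stationary strategy is optimal. If every end component is an absorbing state, one can compute a time $n$ by which every strategy is absorbed with probability at least $1-\varepsilon$. Cutting the counter at $n+1$ then changes each probability by at most $\varepsilon$.

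## 6 Markov Strategies

A *Markov strategy* chooses its action from the current state and the number of steps taken. It is a $\mathcal C^0_\infty$-strategy that always increases the level. For such strategies the blockers are unnecessary.

**Corollary 2.** *Consider MDPs with two goal sets in which a pure strategy with two memory states visits both sets almost surely. Let $V$ be the supremum of $\Pr_\sigma(\lozenge G_1\wedge\lozenge G_2)$ over Markov strategies. No algorithm separates $V=1$ from $V<0.97$. This holds for pure and for randomized Markov strategies.*

*Proof.* Take the MDP of Example 1, and let $s_I$ lead to $e_1$ and $e_2$ with probability $1/2$ each. Two memory states suffice to store the color, so both sets can be visited almost surely.

The probability of visiting both sets is $1-\frac12\mathbb E[Z]$, where $Z$ is the total regret of the two walkers. Under a Markov strategy, they enter the same level, and Lemma 5 gives $\mathbb E[Z]\ge(1-v_\infty)/16$. The walkers in Lemma 2 go up one level per step, so their behavior is that of a pure Markov strategy. Thus
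$$V=1-\frac{1-v_\infty}{32}$$
for both classes of strategies. For the machines used in item 1, Lemma 6 gives $V=1$ in the halting case and $V\le1-4/129<0.97$ otherwise. ∎

## 7 Conclusion

A counter makes each bounded-memory instance of [4] smaller, but for reachability objectives with non-absorbing goal sets there is no general way to choose its length for a prescribed precision. With $\ell$ objectives, this remains true after adding up to $\ell-2$ free bits. With $\ell-1$ bits, the memory can store the visited goal sets and weighted sums are optimized exactly. For strategies with a step counter, the same obstacle appears already for the task of visiting two sets.
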